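# Variance Estimation for Small Flexible Blocks When the Covariate Distribution Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many experiments draw a simple random sample of $n$ units and then let an algorithm form pairs or other small blocks. The variance of the estimated average effect then depends on outcomes that the design never reveals together. Standard consistent variance estimators need the matches to become exact, which generally fails once the number of covariates is of order $\log n$. We show that close matches are unnecessary if the covariate distribution can be learned. Suppose that outcomes are bounded, that the fraction treated in each block is bounded away from zero and one, and that the covariate distribution lies in a dominated model with minimax Kullback–Leibler risk $o(1/\log n)$. Then every blocking algorithm has a variance estimator, using the experiment alone, that has bias $o(1/n)$ and is consistent for the sample version of the variance. This holds uniformly over all relationships between outcomes and covariates. The permitted size of the model has a sharp exponent. Any model with $\exp(n^a)$ members suffices when $a<1$, while for each $a>1$ some such model and pairing algorithm admit no uniformly consistent estimator. Our estimator comes from a minimax argument, and we do not give an efficient way to compute it.

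## 1 Introduction

Blocking has been a basic tool of experimental design since Fisher (1926), and Neyman's (1923) analysis applies within any block that has two units in each arm. Experimenters often prefer smaller blocks. They recruit a sample, record many covariates, and use an algorithm to form pairs, triples, or a mixture of small and large blocks.

Pashley and Miratrix (2021) call such blocks *flexible*, and call the mixture a *hybrid design*. For flexible blocks under simple random sampling, they give an unbiased variance estimator when every block has two units in each arm. They observe that their small block estimators need not even be conservative in this framework, and leave the small block case open. The difficulty is that the variance involves products of treated outcomes within a block, and a block with one treated unit reveals no such product.

Later work resolves the difficulty when matches are close. Building on Abadie and Imbens (2008), Bai, Romano and Shaikh (2022) borrow the missing product from an adjacent pair. Their estimator is consistent when the population is fixed, the outcome regressions are Lipschitz, and distances within pairs and between adjacent pairs vanish. Cytrynbaum (2021) and Bai, Liu and Tabord-Meehan (2024) treat other small blocks, again with vanishing distances. A second line of work bounds the finite sample variance from above (Imai, 2008; Fogarty, 2018; Bai et al., 2025, 2026; Klosin and Roth, 2026). These bounds need no close matches, but they generally remain loose in large samples.

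The remaining gap is practically important. Cytrynbaum (2026) shows that no pairing algorithm can balance all linear functions once the number of covariates is of order $\log n$. He points to a prominent experiment that formed triples from 3,000 people using several dozen covariates. In this regime the variance depends on the particular imperfect matches that the algorithm makes.

We show that this variance can be estimated for every algorithm, with no condition on match quality and no smoothness of the outcomes. We need bounded outcomes, treated fractions bounded away from zero and one, and a dominated covariate model that can be estimated with Kullback–Leibler risk $o(1/\log n)$. For example, the covariates may be Gaussian, with unknown mean and covariance, in dimension $o(\sqrt{n/\log n})$. We also show that some restriction on the covariate model is necessary, and that ours has the right exponent.

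The reason lies in random sampling. If many units have one suitable partner in the sample, then many have several. A small block cannot hold them all, and the unused partners reveal the missing products. The main task is to make this argument work when neither the algorithm nor the outcomes offer any notion of suitability.

Section 2 gives the notation. Section 3 presents the estimator, its error bound, and confidence intervals. Section 4 examines which covariate models are allowed, and Section 5 discusses what remains open. Proofs are in the Supplementary Material.

## 2 Overall setup and notation

Unit $i$ has covariates $X_i$ in a standard Borel space and potential outcomes $Y_i(t)$ and $Y_i(c)$. The $n\ge3$ units are independent draws from a population, which may change with $n$. We call this framework $SRS$. The population and sample average treatment effects are $\tau$ and $\tau_{\mathcal S}$.

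A *blocking algorithm* is any measurable function of $\mathcal D=(X_1,\dots,X_n,U)$, where $U$ is an independent random seed. It returns a partition into $K$ blocks and the number $n_{z,k}$ of the $n_k$ units in block $k$ that receive $z\in\{t,c\}$. Assignments $Z_i$ are completely randomized within blocks, independently across blocks. We observe $\mathcal D$, the $Z_i$, and $Y_i^{obs}=Y_i(Z_i)$. Conditioning on the sample $\mathcal S$ fixes $\mathcal D$ and all potential outcomes.

We make three assumptions.

- **(A1) Bounded outcomes:** $|Y_i(z)|\le1$.
- **(A2) Bounded ratios:** $n_{z,k}\ge n_k/b$ for both arms and all blocks, where $b\ge2$ is a fixed integer.
- **(A3) Covariate model:** the distribution of $X_i$ belongs to a given set $\mathcal M$, whose members have densities with respect to a common $\sigma$-finite measure.

Matched pairs have $b=2$. Assumption (A2) also allows small blocks of varying size alongside big blocks of any size. Assumption (A3) says nothing about outcomes. We measure the difficulty of learning $\mathcal M$ by

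$$\rho_n=\inf_{\widehat F}\ \sup_{F\in\mathcal M}\ \mathbb E_F\,\mathrm{KL}(F\,\|\,\widehat F),$$

where $\widehat F$ ranges over estimators based on $\lfloor n/3\rfloor$ draws from $F$.

Let $\widehat\tau_k$ be the difference in means in block $k$, and let $\widehat\tau=\sum_k(n_k/n)\widehat\tau_k$. Write $S_k^2(z)$ and $S_k^2(tc)$ for the sample variances of $Y_i(z)$ and of the unit effects in block $k$. Write $S^2(tc)$ for the sample variance of all $n$ unit effects. Neyman's formula gives

$$\operatorname{var}(\widehat\tau\mid\mathcal S)=\sum_k\frac{n_k^2}{n^2}v_k,\qquad v_k=\frac{S_k^2(t)}{n_{t,k}}+\frac{S_k^2(c)}{n_{c,k}}-\frac{S_k^2(tc)}{n_k}.$$

Our target is the *sample version of the variance*,

$$V_{\mathcal S}=n\operatorname{var}(\widehat\tau\mid\mathcal S)+S^2(tc).$$

By the law of total variance, $\mathbb E V_{\mathcal S}=n\operatorname{var}(\widehat\tau\mid SRS)$. We keep the two quantities apart because an arbitrary algorithm may block well in some samples and badly in others.

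## 3 Variance estimation

### 3.1 Existing small block estimators

The usual small block estimators are quadratic forms in the $\widehat\tau_k$. Without close matches they can fail completely, even for optimal matching and a known covariate distribution.

**Proposition 3.1.1.** *Let $X_i$ be uniform on $\{0,1\}^d$, with $n=2\lfloor2^{d-1}/\sqrt d\rfloor$ and $d\to\infty$. Form pairs by minimizing total squared Euclidean distance. Let $Y_i(t)=-Y_i(c)=(-1)^{X_{i1}+\dots+X_{id}}$. Then $\operatorname{var}(\widehat\tau\mid SRS)=4/n$, while $\sum_k\widehat\tau_k^2=o_p(n)$.*

The matched pairs variance estimator and the adjacent pairs estimator of Bai, Romano and Shaikh (2022) are both $O(n^{-2}\sum_k\widehat\tau_k^2)$. In this example they therefore capture a vanishing fraction of the true variance.

### 3.2 An estimator for hybrid experiments

Let $s_k^2(z)$ be the sample variance of the observed outcomes in arm $z$ of block $k$. If the arm has only one unit, define $s_k^2(z)$ to be the square of its outcome. With this convention, the big block estimator of Pashley and Miratrix (2021) is defined for every design:

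$$\widetilde\sigma^2=\sum_k\frac{n_k(n_k-1)}{n(n-1)}\left(\frac{s_k^2(t)}{n_{t,k}}+\frac{s_k^2(c)}{n_{c,k}}\right)+\sum_k\frac{n_k}{n(n-1)}(\widehat\tau_k-\widehat\tau)^2.$$

Call the pair $\{i,j\}$ *hidden* for arm $z$, and set $H^z_{ij}=1$, if the two units share a block with $n_{z,k}=1$. Otherwise set $H^z_{ij}=0$. As shown in Supplementary Material C,

$$\mathbb E[n\widetilde\sigma^2\mid\mathcal S]=V_{\mathcal S}+\frac2{n-1}\sum_z\sum_{i<j}H^z_{ij}Y_i(z)Y_j(z).\tag{1}$$

No term of the last sum can be observed. We estimate the sum from pairs that are not hidden. For these pairs, $\pi^z_{ij}=\Pr(Z_i=Z_j=z\mid\mathcal D)$ is at least $1/(2b^2)$.

**Flexible Block Variance Estimator:**

$$\widehat\sigma^2=\widetilde\sigma^2-\frac2{n(n-1)}\sum_z\ \sum_{i<j:\ Z_i=Z_j=z}\frac{W^z_{ij}}{\pi^z_{ij}}\,Y_i^{obs}Y_j^{obs}.\tag{2}$$

The weights $W^z_{ij}=W^z_{ij}(\mathcal D)$ are nonnegative and vanish on hidden pairs. They depend on the algorithm and on $\mathcal M$, and they are fixed before treatment is assigned.

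### 3.3 Bias and consistency of the variance estimator

**Theorem 3.3.1.** *For every blocking algorithm satisfying (A2) and every dominated model $\mathcal M$, there are weights such that, for every population satisfying (A1) and (A3),*

$$\mathbb E\left|n\widehat\sigma^2-V_{\mathcal S}\right|\le C\eta,\qquad\eta=\left\{\left(\rho_n+\frac1n\right)\log n\right\}^{1/(2b+4)}.$$

*The constant $C$ depends only on $b$. In particular,*

$$\left|\mathbb E\widehat\sigma^2-\operatorname{var}(\widehat\tau\mid SRS)\right|\le C\eta/n.$$

The error therefore vanishes uniformly whenever $\rho_n\log n\to0$. The outcome regressions themselves need not be estimable. With continuous covariates, for example, a regression that takes an independent sign on each cell of a very fine partition cannot be distinguished from noise.

The proof has three steps. First, under any *fixed* relation on covariates, a random sample with many disjoint related pairs also has many units related to $b$ others, except with exponentially small probability. Second, we place a prior on the population and relate two units when the posterior regards their outcome product as informative. This relation depends on the sample, but it carries so little information about the sample that the first step still applies. Third, duality turns the spare related pairs into weights, and a minimax theorem removes the prior.

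*Remark.* For a finitely supported prior, the weights solve a linear program that uses only the observed covariates and blocks, and the bound holds on average over the prior. Knowledge of the algorithm is needed only to make the bound uniform.

*Remark.* If (A1) is replaced by $\mathbb EY_i(z)^4\le1$, apply (2) to outcomes clipped at $\pm M$. The function $V_{\mathcal S}^{1/2}$ is a seminorm of the outcomes, bounded by a multiple of their root mean square. Clipping thus changes $V_{\mathcal S}$ by at most $C/M$ in mean absolute value. For $\eta\le1$, the total error $C(M^2\eta+1/M)$ is $O(\eta^{1/3})$ at $M=\eta^{-1/3}$.

### 3.4 Confidence intervals

Let $\widehat\sigma=\max(\widehat\sigma^2,0)^{1/2}$, and let $z_{1-\alpha/2}$ be the standard normal quantile.

**Theorem 3.4.1.** *Take any sequence of algorithms, models and populations satisfying (A1)–(A3), with $\rho_n\log n\to0$ and the weights of Theorem 3.3.1. Suppose that $\Pr(V_{\mathcal S}\ge v_0)\to1$ for some $v_0>0$. Then:*

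*(a) $\liminf\Pr(|\widehat\tau-\tau_{\mathcal S}|\le z_{1-\alpha/2}\,\widehat\sigma)\ge1-\alpha$.*

*(b) $\liminf\Pr(|\widehat\tau-\tau|\le\sqrt{2\log(1/\alpha)}\,\widehat\sigma)\ge1-\alpha$.*

*(c) If also $\operatorname{var}(V_{\mathcal S})\to0$, then $\widehat\sigma^2/\operatorname{var}(\widehat\tau\mid SRS)\to1$ in probability, and $(\widehat\tau-\tau)/\widehat\sigma$ is asymptotically standard normal.*

At the 95% level, part (b) uses 2.45 in place of 1.96. This protects against algorithms whose precision is related to the sampling error $\tau_{\mathcal S}-\tau$.

*Remark.* The condition in (c) does not require close matches. Since $n_k^2v_k\le4bn_k$, it holds if the algorithm is run independently within prespecified groups of $o(n)$ units, such as enrollment waves. By bounded differences, it also holds for a deterministic algorithm if replacing one unit changes only blocks that hold $o(\sqrt n)$ units in total.

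## 4 Covariate models

So far we have taken $\rho_n$ as given. We now ask how rich the covariate model can be.

**Related work.** Knowledge of the covariate distribution is known to matter for quadratic functionals of a regression. Robins et al. (2008) study this for smooth regressions, and Verzelen and Gassiat (2018) and Kong and Valiant (2018) for linear ones. Here the regression is unrestricted, and the quadratic functional is selected by an arbitrary function of the whole sample.

### 4.1 Models that can be learned

Let $m=\lfloor n/3\rfloor$. Three standard bounds illustrate Theorem 3.3.1.

- **Gaussian covariates.** For all nonsingular Gaussian distributions on $\mathbb R^d$, plugging in the sample mean and covariance gives $\rho_n\le d(d+2)/\{2(m-d-2)\}$ when $m>d+2$. This follows from the inverse Wishart mean and Jensen's inequality for the log determinant. Thus $d=o(\sqrt{n/\log n})$ suffices.
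- **Independent binary covariates.** Adding one to each count gives $\rho_n\le d/(m+1)$. Thus $d=o(n/\log n)$ suffices, which covers Proposition 3.1.1.
- **Finite models.** Averaging the first $m+1$ predictive distributions under a uniform prior gives $\rho_n\le\log|\mathcal M|/(m+1)$ (see Yang and Barron, 1999). Enlarging the model to all $F$ with $\min_{F'\in\mathcal M}\mathrm{KL}(F\|F')\le u$ adds at most $u$.

### 4.2 Models that are too large

**Theorem 4.2.1.** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For all large even $n$, there are a finite model with $\log|\mathcal M|\le n^{1+\varepsilon}$ and a matched pairs algorithm such that every estimator $\widehat V$ satisfies*

$$\sup\mathbb E|\widehat V-V_{\mathcal S}|\ge c_\varepsilon\qquad\text{and}\qquad\sup\mathbb E|\widehat V-n\operatorname{var}(\widehat\tau\mid SRS)|\ge c_\varepsilon.$$

*The suprema are over populations satisfying (A1) and (A3).*

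The algorithm pairs two units when they share an attribute that nobody else in the sample has. A meaningful attribute can be recognized when two units have it. When many units have it, it is lost among irrelevant attributes. Spare partners still exist, but the analyst cannot locate the ones that matter.

Combining this with Theorem 3.3.1 gives the threshold.

**Corollary 4.2.1.** *Assume (A1)–(A3), and consider models with $\log|\mathcal M|\le n^a$. If $a<1$, then $V_{\mathcal S}$ can be estimated uniformly, at a polynomial rate, for every such model and every algorithm. If $a>1$, then for some sequence of such models and pairing algorithms it has no uniformly consistent estimator.*

## 5 Discussion

Small blocks hide part of the variance from the experimenter. Under (A1)–(A3), simple random sampling restores that information for every blocking algorithm, provided the covariate distribution can be learned at rate $o(1/\log n)$. This gives an asymptotic answer to the question of Pashley and Miratrix (2021). Theorem 4.2.1 shows that no uniformly consistent answer covers all algorithms and all covariate distributions at once.

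Several questions remain. The weights solve a very large convex problem, and practical use will require explicit versions for common algorithms. We have not optimized the rate or settled the boundary case $a=1$. For optimal matching with a general distance, we have not verified the concentration condition in Theorem 3.4.1(c), and we do not know whether that particular algorithm needs a covariate model at all.

---

# Supplementary Material

In Sections B–D, $C$ denotes constants that depend only on $b$. We use the following standard facts.

**Bounded differences** (McDiarmid, 1989). Suppose that changing one of $N$ independent arguments changes $g$ by at most $a$. Then each tail $\Pr\{\pm(g-\mathbb Eg)\ge u\}$ is at most $\exp\{-2u^2/(Na^2)\}$, and $\operatorname{var}(g)\le Na^2$.

**Change of measure.** For probability measures $\mathbb P,\mathbb Q$ and an event $B$, the data processing inequality gives

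$$\mathbb P(B)\log\{1/\mathbb Q(B)\}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.\tag{3}$$

**Minimax** (Fan, 1953). Suppose that $g(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex Hausdorff set, and concave in $y$ on a convex set. Then $\min_x\sup_yg=\sup_y\min_xg$.

## A Proof of Proposition 3.1.1 (Failure of the usual estimators)

Write $\chi_i=Y_i(t)$. The pair $\{i,j\}$ has $\widehat\tau_k=\chi_i+\chi_j$ under either assignment. Hence $\widehat\tau=2n^{-1}\sum_i\chi_i$, which has variance $4/n$. Squared Euclidean distance is Hamming distance here, and $\widehat\tau_k=0$ at distance one. It suffices to show that all but $o_p(n)$ pairs are at distance one.

Join any two units at distance one. Each degree is binomial with mean $\Delta=(n-1)d2^{-d}\sim\sqrt d$. By Chebyshev's inequality, all but $o_p(n)$ degrees lie within $\Delta^{3/4}$ of $\Delta$. By Cauchy–Schwarz, only $o_p(n\Delta)$ edges touch units of larger degree. Deleting these edges leaves $(1-o_p(1))n\Delta/2$ edges, with maximum degree at most $(1+o(1))\Delta$.

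The edges of a simple graph with maximum degree $D$ split into $D+1$ matchings (Vizing, 1964). So some matching at distance one covers all but $o_p(n)$ units.

Pair the leftover units at distance at most four for as long as possible. Those still unpaired have disjoint balls of radius two, so there are at most $2^d/\binom d2=O(nd^{-3/2})$ of them. Pairing them arbitrarily costs $o(n)$. The optimal total distance is therefore at most $n/2+o_p(n)$.

Since $n2^{-d}\to0$, only $o_p(n)$ pairs can be at distance zero. Hence only $o_p(n)$ optimal pairs are at distance greater than one. $\square$

## B Creation of the weights

Assume in this section that $\eta<1$ and $n\ge2(b+1)$. Put

$$\beta=\frac\eta3,\qquad\delta=\frac{\beta^b}{2(2b+2)^{b+1}},\qquad\Lambda=\frac{2b}{\delta\eta}.$$

A *star* consists of a vertex and edges to $b$ distinct neighbors. For a graph $G$, let $\nu(G)$ be the size of a largest matching, and let $s(G)$ be the largest number of vertex-disjoint stars.

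### B.1 Spare partners for a fixed relation

**Lemma B.1.** *Let $X_1,\dots,X_N$ be independent and identically distributed, with $N\ge b+1$. Let $G$ join $i$ and $j$ when $(X_i,X_j)$ lies in a fixed symmetric measurable set. Then*

$$\Pr\{\nu(G)\ge\beta N\text{ and }s(G)<\delta N\}\le e^{-2\delta^2N}.$$

*Proof.* Changing one $X_i$ changes each of $\nu(G)$ and $s(G)$ by at most one. If $\mathbb E\nu(G)<\beta N/2$, bounded differences gives $\Pr\{\nu(G)\ge\beta N\}\le e^{-\beta^2N/2}$. This suffices, because $\delta\le\beta/2$.

Now suppose that $\mathbb E\nu(G)\ge\beta N/2$. Take disjoint index sets $I_0,\dots,I_b$, each of size $k=\lfloor N/(b+1)\rfloor\ge N/(2b+2)$. For $l=1,\dots,b$, choose a largest matching between $I_0$ and $I_l$, using the same tie-breaking rule each time. Let $A_l\subseteq I_0$ be the set it covers.

After a random relabeling of the units, a given edge runs between $I_0$ and $I_1$ with probability at least $2k^2/N^2$. Applying this to the edges of a largest matching of $G$ gives

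$$\frac{\mathbb E|A_1|}k\ge\frac{2k}{N^2}\,\mathbb E\nu(G)\ge\frac\beta{2b+2}.$$

Given $X_{I_0}$, the sets $A_1,\dots,A_b$ are independent and identically distributed. The members of their intersection are the centers of disjoint stars. With $p_i=\Pr(i\in A_1\mid X_{I_0})$, Jensen's inequality gives

$$\mathbb Es(G)\ge\sum_{i\in I_0}\mathbb Ep_i^b\ge k\left(\frac{\mathbb E|A_1|}k\right)^b\ge2\delta N.$$

Bounded differences now gives $\Pr\{s(G)<\delta N\}\le e^{-2\delta^2N}$. $\square$

### B.2 Spare partners for a learned relation

Let $\Theta$ be a finite set of pairs $\theta=(F_\theta,\mu_\theta)$, where $F_\theta\in\mathcal M$ and $\mu_\theta$ is a measurable function with values in $[-1,1]$. Draw $\theta$ from a prior on $\Theta$, and then draw $X=(X_1,\dots,X_n)$ from $F_\theta^{\otimes n}$. For $\xi\in[-1,1]^\Theta$, define

$$f^\xi_{ij}=\sum_{\theta\in\Theta}\Pr(\theta\mid X)\,\xi_\theta\,\mu_\theta(X_i)\mu_\theta(X_j).$$

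Let $G^\xi(u)$ be the graph of pairs with $f^\xi_{ij}\ge u$.

**Lemma B.2.** *Outside a set of $X$ of probability at most $C\eta^2$, the following holds for all $\xi$ simultaneously:*

$$\nu(G^\xi(\eta))\ge\eta n\quad\Longrightarrow\quad s(G^\xi(\eta/2))\ge\delta n/2.\tag{4}$$

The proof uses Maurey's method of approximating an average by sampling (Pisier, 1981). It also uses mutual information to control a data-dependent choice, as in Russo and Zou (2016) and Bassily et al. (2018).

*Proof.* Let $L=\lceil96\eta^{-2}\log n\rceil$. Draw $\theta_1,\dots,\theta_L$ independently from the posterior given $X$, and call the joint law of all these variables $\mathbb P$. For $e\in\{-1,1\}^L$, let $G_e$ join $i$ and $j$ when

$$\widehat f^e_{ij}=\frac1L\sum_{l=1}^Le_l\,\mu_{\theta_l}(X_i)\mu_{\theta_l}(X_j)\ge\frac{3\eta}4.$$

Split the indices into three parts of sizes as equal as possible. Fix one part $I$, and let $J$ be its complement, so that $|J|\ge n/2$. Let $B_I$ be the event that, for some $e$, the restriction of $G_e$ to $J$ has $\nu\ge\beta|J|$ and $s<\delta|J|$.

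Define a second law $\mathbb Q$ by drawing the $\theta_l$ from the posterior given $X_I$ only. Under $\mathbb Q$, given $(\theta,X_I,\theta_1,\dots,\theta_L)$, the covariates in $J$ are independent draws from $F_\theta$. Lemma B.1 and a union bound give

$$\mathbb Q(B_I)\le2^Le^{-\delta^2n}.$$

The divergence between the two laws is $L$ times the conditional mutual information between $\theta$ and $X_J$ given $X_I$. That information is at most $\mathbb E\,\mathrm{KL}(F_\theta^{\otimes|J|}\|Q)$ for any distribution $Q$ chosen using $X_I$. Taking $Q=\widehat F^{\otimes|J|}$ and optimizing over $\widehat F$ gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Ln\rho_n$. By (3),

$$\mathbb P(B_I)\le\frac{Ln\rho_n+(L+1)\log2}{\delta^2n}\le C\eta^{-2b-2}\left(\rho_n+\frac1n\right)\log n=C\eta^2.$$

Let $B$ be the union of the three events $B_I$. By Markov's inequality, $\mathbb P(B\mid X)\le1/2$ outside a set of $X$ of probability at most $C\eta^2$.

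Fix such an $X$ and any $\xi$. Along with each $\theta_l$, draw a sign $e_l$ with conditional mean $\xi_{\theta_l}$. Then $\widehat f^e_{ij}$ is an average of $L$ independent variables in $[-1,1]$ with mean $f^\xi_{ij}$. Consequently,

$$\Pr\left(\max_{i<j}|\widehat f^e_{ij}-f^\xi_{ij}|>\eta/4\ \Big|\ X\right)\le n^2e^{-L\eta^2/32}\le\frac1n<\frac12.$$

Some realization outside $B$ therefore satisfies

$$G^\xi(\eta)\subseteq G_e\subseteq G^\xi(\eta/2).$$

Suppose that $G^\xi(\eta)$ has a matching with at least $\eta n$ edges. Each edge avoids one of the three parts, so at least $\eta n/3\ge\beta|J|$ of these edges lie within a single complement $J$. Because $B$ does not occur, $G_e$ has at least $\delta|J|\ge\delta n/2$ disjoint stars. This proves (4). $\square$

### B.3 From spare partners to weights

Fix an arm and drop $z$ from the notation. Let $\mathcal W(\mathcal D)$ be the polytope of nonnegative weights on unordered pairs that vanish on hidden pairs and satisfy $\sum_{j\ne i}W_{ij}\le\Lambda$ for each $i$. Define the imbalance

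$$\Gamma(W,\mu)=\frac1n\sum_{i<j}(H_{ij}-W_{ij})\,\mu(X_i)\mu(X_j).$$

**Lemma B.3.** *There is a measurable choice $W(\mathcal D)\in\mathcal W(\mathcal D)$ such that $\mathbb E_F|\Gamma(W,\mu)|\le C\eta$ for all $F\in\mathcal M$ and all measurable $\mu$ with values in $[-1,1]$.*

*Proof.* First fix a finitely supported prior. The seed is independent of $(\theta,X)$, so it does not affect the posterior. For each $\mathcal D$, the minimax theorem gives

$$\min_{W\in\mathcal W(\mathcal D)}\mathbb E\big[|\Gamma(W,\mu_\theta)|\ \big|\ \mathcal D\big]=\max_\xi\min_{W\in\mathcal W(\mathcal D)}\frac1n\sum_{i<j}(H_{ij}-W_{ij})f^\xi_{ij}.\tag{5}$$

By (A2), each unit belongs to at most $b-1$ hidden pairs. Taking $W=0$ thus bounds (5) by $b/2$. Now suppose that $X$ satisfies (4) for all $\xi$, and fix $\xi$.

If $\nu(G^\xi(\eta))<\eta n$, the endpoints of a largest matching number fewer than $2\eta n$ and touch every edge of $G^\xi(\eta)$. At most $2b\eta n$ hidden pairs then have $f^\xi_{ij}\ge\eta$. The choice $W=0$ gives a value of at most $2b\eta+b\eta/2$.

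Otherwise, $G^\xi(\eta/2)$ has at least $\delta n/2$ disjoint stars. Each star has $b$ edges, so one of them is not hidden. Put weight $\Lambda$ on one such edge in each star. These weights are feasible, and they give a value of at most $b/2-\Lambda\delta\eta/4=0$.

By Lemma B.2, the expectation of (5) is at most $C\eta$. To choose weights measurably, take the first rational feasible point whose objective is within $\eta$ of the minimum. Hence every finitely supported prior has a weight rule with average risk at most $C\eta$.

It remains to remove the prior. By (A3), the possible laws of $\mathcal D$ have densities $p_F$ with respect to one $\sigma$-finite measure. The feasible weight rules form a bounded, convex, weak\* closed subset of the corresponding $L^\infty$ space. This set is weak\* compact. The risk

$$\mathbb E_F|\Gamma(W,\mu)|=\sup_{|h|\le1}\int h\,\Gamma(W,\mu)\,p_F$$

is a supremum of weak\* continuous affine functions of the rule, so it is convex and lower semicontinuous. Average risk is affine in the prior. Fan's theorem now gives one rule with risk at most $C\eta$ for every $(F,\mu)$. We set it to zero on the null set where it may be infeasible. $\square$

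## C Proof of Theorem 3.3.1 (Bias and consistency)

Both $V_{\mathcal S}$ and $n\widetilde\sigma^2$ are bounded by $C$. Zero weights therefore suffice if $\eta\ge1$ or $n<2(b+1)$. Otherwise, use the weights of Lemma B.3 in each arm.

**The identity (1).** We follow the calculation of Pashley and Miratrix (2021). Let $\tau_{k,\mathcal S}$ be the average effect in block $k$, and put $A=\sum_kn_k(\tau_{k,\mathcal S}-\tau_{\mathcal S})^2$. Independence across blocks and the analysis of variance give

$$\mathbb E\Big[\sum_kn_k(\widehat\tau_k-\widehat\tau)^2\,\Big|\,\mathcal S\Big]=\sum_kn_k\Big(1-\frac{n_k}n\Big)v_k+A,$$

$$(n-1)S^2(tc)=\sum_k(n_k-1)S_k^2(tc)+A.$$

Combining these,

$$\sum_kn_k(n_k-1)\left(\frac{S_k^2(t)}{n_{t,k}}+\frac{S_k^2(c)}{n_{c,k}}\right)+\mathbb E\Big[\sum_kn_k(\widehat\tau_k-\widehat\tau)^2\,\Big|\,\mathcal S\Big]=(n-1)V_{\mathcal S}.$$

If $n_{z,k}\ge2$, then $s_k^2(z)$ is unbiased for $S_k^2(z)$. If $n_{z,k}=1$, then

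$$\mathbb E[s_k^2(z)\mid\mathcal S]-S_k^2(z)=\frac2{n_k(n_k-1)}\sum_{i<j\text{ in block }k}Y_i(z)Y_j(z).$$

This proves (1). It follows that

$$Q:=\mathbb E[n\widehat\sigma^2\mid\mathcal S]-V_{\mathcal S}=\frac2{n-1}\sum_z\sum_{i<j}(H^z_{ij}-W^z_{ij})Y_i(z)Y_j(z).$$

**Assignment error.** Swap a treated and a control unit in block $k$. This changes $s_k^2(z)$ by at most $4/n_{z,k}$ and $\widehat\tau_k$ by at most $4b/n_k$. So $n\widetilde\sigma^2$ changes by at most $C/n$. Since the weights at each unit sum to at most $\Lambda$, the statistic $n\widehat\sigma^2$ changes by at most $C\Lambda/n$.

Reveal the assignments one at a time. When the next assignment has two possible values, the two conditional designs can be coupled by one swap. The martingale increments of $n\widehat\sigma^2$ are therefore at most $C\Lambda/n$, and

$$\operatorname{var}(n\widehat\sigma^2\mid\mathcal S)\le C\Lambda^2/n.$$

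**Outcome error.** Given $\mathcal D$, the outcome vectors of different units are independent. Changing one of them changes $Q$ by at most $C\Lambda/n$, so $\operatorname{var}(Q\mid\mathcal D)\le C\Lambda^2/n$.

**Imbalance.** Let $\mu_z(x)=\mathbb E[Y_i(z)\mid X_i=x]$. Then

$$\mathbb E[Q\mid\mathcal D]=\frac{2n}{n-1}\sum_z\Gamma(W^z,\mu_z).$$

By Lemma B.3, this has mean absolute value at most $C\eta$.

Together, the three bounds give $\mathbb E|n\widehat\sigma^2-V_{\mathcal S}|\le C(\eta+\Lambda/\sqrt n)$. Finally, $\Lambda\le C\eta^{-b-1}$ and $n^{-1/2}\le\eta^{b+2}$. $\square$

## D Proof of Theorem 3.4.1 (Confidence intervals)

Put $A_n=\sqrt n(\widehat\tau-\tau_{\mathcal S})$, $G_n=\sqrt n(\tau_{\mathcal S}-\tau)$ and $w_n=n\operatorname{var}(\widehat\tau\mid\mathcal S)$. We first show that, for each real $u$,

$$\mathbb E[e^{iuA_n}\mid\mathcal S]-e^{-u^2w_n/2}\to0\tag{6}$$

uniformly over samples and designs satisfying (A1) and (A2).

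Given $\mathcal S$, the variable $A_n$ is a sum of independent block terms. Each is $n^{-1/2}$ times a centered sum of numbers bounded by $2b$, sampled without replacement. Compare the characteristic function of each term with that of a centered normal of the same variance.

Hoeffding's (1963) inequality for sampling without replacement bounds the third absolute moment by $C(n_k/n)^{3/2}$. For fixed $\epsilon>0$, the blocks with $n_k\le\epsilon n$ therefore contribute a total error of at most $C|u|^3\sqrt\epsilon$.

There are at most $1/\epsilon$ other blocks, and each contributes $o(1)$. Indeed, along any subsequence where its variance converges, the term either vanishes or has summands negligible relative to its standard deviation. In the latter case, Hájek's (1960) central limit theorem applies. Letting $\epsilon\to0$ proves (6).

Every subsequence has a further subsequence along which the population variance of the unit effects converges to some $\sigma^2$ and $(G_n,w_n)$ converges in law. By Lindeberg's theorem, the limit can be written $(\sigma G,w)$ with $G$ standard normal. Also $S^2(tc)\to\sigma^2$ in probability. By (6) and Theorem 3.3.1,

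$$(A_n,\ G_n,\ n\widehat\sigma^2)\ \Rightarrow\ (\sqrt w\,G',\ \sigma G,\ w+\sigma^2).$$

Here $G'$ is standard normal and independent of $(G,w)$, and $w+\sigma^2\ge v_0$ almost surely.

Part (a) follows from $w\le w+\sigma^2$. For (b), Cauchy–Schwarz gives

$$\frac{(\sqrt w\,G'+\sigma G)^2}{w+\sigma^2}\le G^2+G'^2.$$

The right side is $\chi^2_2$, whose $1-\alpha$ quantile is $2\log(1/\alpha)$.

In (c), $w$ is constant, so the studentized limit is standard normal. The ratio converges to one because $n\widehat\sigma^2-\mathbb EV_{\mathcal S}\to0$ in probability and $\liminf\mathbb EV_{\mathcal S}\ge v_0$. $\square$

## E Proof of Theorem 4.2.1 (Models that are too large)

We construct two priors, indexed by $s\in\{0,1\}$, that give nearly the same data but different variances. We use moment matching (as in Wu and Yang, 2016) and the second moment method (Ingster and Suslina, 2003).

### E.1 The populations and the algorithm

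We may assume $\varepsilon<1$. Put $\ell=n^{\varepsilon/2}$, and fix an integer $\kappa$ with $(\kappa-1)\varepsilon/2>3$.

The matrix $(\lambda^v)_{1\le v,\lambda\le\kappa}$ is invertible. So there are $a_1,\dots,a_\kappa\in[-1/2,1/2]$ with $\sum_\lambda a_\lambda\lambda^v=0$ for $3\le v\le\kappa$ and $\sum_\lambda a_\lambda\lambda^2>0$. Set

$$q_s(\lambda)=\frac12+sa_\lambda,\qquad\bar q_s(v)=\frac{\sum_{\lambda=1}^\kappa q_s(\lambda)\lambda^v}{\sum_{\lambda=1}^\kappa\lambda^v}.$$

Then

$$\bar q_1(v)=\bar q_0(v)\quad(3\le v\le\kappa),\qquad\gamma:=\bar q_1(2)-\bar q_0(2)>0.\tag{7}$$

Prior $s$ draws a population as follows.

- **Classes.** Each unit has a latent class $g\in\{0,\dots,n\}$, with probabilities proportional to $\lambda_g$. Set $\lambda_0=n/\log n$. Draw $(\lambda_1,\dots,\lambda_n)\in\{1,\dots,\kappa\}^n$ with probability proportional to $(\sum_{g=0}^n\lambda_g)^n$.
- **Outcomes.** Set $Y(c)=0$. In class $g$, $Y(t)$ is a sign with mean $m_g$. The $m_g$ are independent given the $\lambda_g$, and $m_0$ is uniform on $[-1,1]$. For $g\ge1$, $m_g$ is a fair sign with probability $q_s(\lambda_g)$ and is zero otherwise.
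- **Covariates.** There are $n+M$ binary attributes, in a uniformly random order. Of these, $n$ indicate the classes $1,\dots,n$. The other $M$ are independent noise, each present with odds $\ell/n$. The number $M$ is Poisson with mean $(1+\ell/n)^n/(n\ell^2)$.

By Markov's inequality, $\Pr(M>e^\ell)\le1/n$. Let $\mathcal M$ contain all the covariate distributions above with $M\le e^\ell$, viewed as distributions on binary strings. For large $n$,

$$\log|\mathcal M|\le\log\{(e^\ell+1)(n+e^\ell)^n\kappa^n\}\le n^{1+\varepsilon}.$$

Conditioning on $M\le e^\ell$ changes each prior by at most $1/n$ in total variation. We may therefore analyze the unconditioned priors.

Identify each attribute with the set of sampled units that have it. If the attributes of size two are disjoint, the algorithm makes each of them a pair and pairs the remaining units uniformly at random. Otherwise it pairs all units at random.

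### E.2 The sample

Let $N_g$ be the number of sampled units in class $g$. The choice of prior makes the joint probability of the $\lambda_g$ and the class labels proportional to $\prod_g\lambda_g^{N_g}$. The law of the labels does not depend on $s$. Given the labels, the $\lambda_g$ are independent, and so the outcomes in different classes are independent.

In class $g\ge1$, the treated potential outcomes share one fair sign with probability $\bar q_s(N_g)$. Otherwise they are independent fair signs. In class 0, the number of positive signs is uniform on $\{0,\dots,N_0\}$.

Each class $g\ge1$ has probability between $1/\{(\kappa+1)n\}$ and $\kappa/n$, and class 0 has probability of order $1/\log n$. With probability tending to one, therefore,

$$\max_{g\ge1}N_g\le\log n,\qquad\text{class 0 has at least }h=n/\log^2n\text{ units of each sign}.\tag{8}$$

The number $D$ of classes $g\ge1$ with $N_g=2$ satisfies $\liminf\mathbb ED/n>0$.

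For each set $A$ of units, count the noise attributes equal to $A$. By Poisson splitting, these counts are independent Poisson variables with means $r_{|A|}$, where

$$r_v=n^{-3}(\ell/n)^{v-2}.$$

Since $\binom n2r_2\to0$, with probability tending to one there is no noise attribute of size two. In that case, each of the $D$ classes of size two becomes a pair.

### E.3 Large classes cannot be found

Call a class $g\ge1$ *large* if $N_g>\kappa$. Let $R$ be the union of class 0 and the large classes. Condition on the class sizes, the set $R$, the labels outside $R$, all potential outcomes, and the number of positive signs in each class. Suppose that (8) holds.

By exchangeability, the large classes form a uniformly random collection $\mathcal A$ of disjoint subsets of $R$ with the given sign compositions. Draw them one at a time. At least $h$ units of each sign always remain, and $\binom Nj\ge(N/j)^j$. A class of size $v$ therefore equals any prescribed set with conditional probability at most $(v/h)^v$.

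For $|A|>\kappa$, let $C_A$ count all attributes equal to $A$. Relative to pure noise, the likelihood ratio of these counts is

$$\mathbb E_{\mathcal A}\prod_{A\in\mathcal A}\frac{C_A}{r_{|A|}}.$$

Let $\mathcal A'$ be an independent copy of $\mathcal A$. Under pure noise, the second moment of this ratio is

$$\mathbb E\prod_{A\in\mathcal A\cap\mathcal A'}\left(1+\frac1{r_{|A|}}\right).\tag{9}$$

Fix $\mathcal A'$, which has at most $n$ members, and draw $\mathcal A$ sequentially. For large $n$, the factor due to a class of size $v$ has conditional mean at most

$$1+\frac{n(v/h)^v}{r_v}=1+n^2\ell^2\left(\frac{v\log^2n}\ell\right)^v\le1+n^2\ell^2\left(\frac{\log^3n}\ell\right)^{\kappa+1}.$$

Hence (9) is at most $\exp\{n^3\ell^{1-\kappa}(\log n)^{3\kappa+3}\}$, which tends to one by the choice of $\kappa$.

We may thus replace these counts by independent pure noise, at a cost of $o(1)$ in total variation jointly with the conditioning variables. The covariate matrix is a uniformly random ordering of its attributes, so the same bound applies to the whole experiment.

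### E.4 The remaining data do not reveal the prior

Make this replacement under both priors. Now condition only on the class sizes, $R$, the labels outside $R$, the covariates, the seed, and the assignments. Their joint law does not depend on $s$. Given the first three, the last three are independent of the outcomes.

With probability tending to one, each class of size two is a pair. It then reveals a single fair sign, as does a class of size one whose unit is treated. By (7), the outcomes in classes of sizes $3,\dots,\kappa$ have the same law under both priors.

The outcomes in $R$ are independent of these and are exchangeable. Their law is determined by the number of positive signs, which has the form $B+B_s$. Here $B$ is uniform on $\{0,\dots,N_0\}$, and $B_s$ is the independent contribution of the large classes.

The mean of $B_s$ does not depend on $s$, and its variance is at most $\sum_{g\ge1}N_g^2/4$. For independent $B_0$ and $B_1$, the two laws of $B+B_s$ differ in total variation by at most

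$$\frac{\mathbb E|B_1-B_0|}{N_0+1}\le\frac{\sqrt{n\log n}}h\to0,$$

whenever $\max_{g\ge1}N_g\le\log n$ and $N_0\ge h$. We conclude that the joint laws of the observed data and $D$ under the two priors differ by $o(1)$ in total variation.

### E.5 The variances differ

Return to the original experiment, and write $Y_i=Y_i(t)$. Direct calculation gives

$$V_{\mathcal S}=1-\frac2n\sum_{\text{pairs }\{i,j\}}Y_iY_j+\frac n{n-1}(1-\bar Y^2).$$

We have $N_0=o_p(n)$ and $\sum_{g\ge1}N_g^2=o_p(n^2)$. Hence the sum of the $Y_i$ is $o_p(n)$, both over all units and over the randomly paired units.

A random pairing of $n'\ge2$ signs with sum $S$ has expected product sum $(S^2-n')/\{2(n'-1)\}$. Its variance is $O(n')$, by revealing the pairs one at a time. The random pairs therefore contribute $o_p(1)$, and under prior $s$,

$$V_{\mathcal S}=2-\frac2n\sum_{\substack{\text{classes }\{i,j\}\\\text{of size two}}}Y_iY_j+o_p(1)=V^*_s+o_p(1),\qquad V_s^*=2-\frac{2\bar q_s(2)D}n.\tag{10}$$

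All these quantities are bounded, so the errors also vanish in mean absolute value. Given the population, the sum in (10) is a function of $n$ independent units with bounded differences. Thus $\mathbb E|V_{\mathcal S}-n\operatorname{var}(\widehat\tau\mid SRS)|\to0$ under both priors.

Let $\widehat V$ be any estimator. Both targets lie in $[0,4]$, so we may clip $\widehat V$ to that interval. By Section E.4 and the triangle inequality,

$$\mathbb E_0|\widehat V-V_0^*|+\mathbb E_1|\widehat V-V_1^*|\ge\mathbb E_0|V_0^*-V_1^*|-o(1)=\frac{2\gamma\,\mathbb ED}n-o(1).$$

The right side is bounded away from zero, uniformly in $\widehat V$. Under prior $s$, both targets are within $o(1)$ of $V_s^*$ in mean absolute value. Since a maximum risk is at least an average risk, both claims follow. $\square$
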